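\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}

\title{Optimal Delay of Partially-Observed Change Detection and Isolation up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitoring system often reads only $q$ of its $p$ sensors at a time, and its alarm must name one of $K$ failure modes. Zhao, Hu, Mei and Yan proposed an algorithm for this task, with a guarantee that the true mode leads as time goes to infinity. This work determines how fast the task can be done. We require an average run length of at least $\gamma$ and a false isolation probability of at most $\beta$ at every change time. For every identifiable model with square-integrable log-likelihood ratios, we characterize the optimal delay under each mode up to an additive constant, uniformly in $\gamma$ and $\beta$. The delay equals the value of a linear program up to $O(\sqrt{\log(1/\beta)})$, and up to $O(1)$ in regular cases. With $L=\log\max\{\gamma,1/\beta\}$, a single procedure is within $O(\log L)$ of the optimum under all modes, and this order is sharp. Its excess falls to $O(\sqrt{\log L})$ when $\log(1/\beta)$ is comparable to $L$, and to $O(1)$ for two broad classes of models.
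\end{abstract}

\section{Introduction}
Limits on bandwidth, power and processing often allow only a few sensors of an industrial system to be read at each time. The system may fail in several known ways that call for different repairs. The monitor must therefore decide which sensors to read, when to raise an alarm, and which failure mode to report.

As a motivating example, consider a forming process with a temperature sensor and a force sensor, of which one can be read at a time. Mode 1 shifts the temperature, and mode 2 shifts both variables. If we first see an abnormal temperature and then a normal force, we may report mode 1. The same readings in the opposite order are inconclusive, because mode 2 could have started when we switched sensors.

The example shows three challenges. 1) The sensors that detect a mode need not be those that isolate it. 2) Since the change time is unknown, the order of the readings matters as well as their number. 3) The best sampling pattern depends on the unknown mode.

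\citet{zhao2022} studied this problem and proposed the Multiple Thompson Sampling Shiryaev--Roberts--Pollak (MTSSRP) algorithm. Their Theorem 4 bounds its average run length. Their Theorem 5 states that, for a fixed change time, the statistic of the true mode exceeds every other with probability tending to one. It gives no rate, and it bounds neither the delay nor the probability that the alarm names a wrong mode.

We replace this limit statement by matching upper and lower bounds on the delay at prescribed error levels. We keep the mode-level Shiryaev--Roberts (SR) statistics of MTSSRP, but use different sampling and stopping rules. Theorem \ref{thm:opt} gives the optimal delay under each mode up to an additive constant. Theorem \ref{thm:all} shows how closely one procedure attains all these optima. To our knowledge, even the first-order term was not available for general modes under sampling control with false isolation controlled at every change time.

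Section \ref{sec:lit} reviews related work. Section \ref{sec:method} presents the method and its properties, Section \ref{sec:case} treats Gaussian examples, and Section \ref{sec:end} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}
The related work falls into three categories: detection under sampling control, detection and isolation from complete data, and sequential design of experiments.

In the first category, adaptive schemes were proposed by \citet{liu2015}, \citet{zhang2020} and \citet{gopalan2021}. For one affected stream and one sensor, \citet{xu2021} showed that cycling through sequential tests is optimal up to a constant. For finitely many general post-change laws, \citet{vfm2023} proved first-order optimality under Lorden's criterion. More recent work uses upper confidence bounds \citep{huang2026} or Thompson sampling \citep{doss2026}; see also the survey of \citet{halme2026}. These results impose no false isolation constraint. \citet{didi2024} do identify a single changed process, under a first-order Bayes risk criterion.

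In the second category, \citet{nikiforov1995} and \citet{lai2000} developed the first-order theory. \citet{nikiforov2000} introduced the conditional false isolation probability and stopped on differences of CUSUM statistics. Our stopping condition is an SR analogue of that idea. \citet{warner2022,warner2023} examined the difficulty of controlling false isolation at all change times. The latter paper proves first-order optimality for a single faulty channel when false alarms are sufficiently rarer than false isolations.

The third category has no change point. The linear program below goes back to \citet{chernoff1959}. Second-order efficient designs, which steer the vector of log-likelihood ratios, are due to \citet{keener1984} and \citet{lalley1986}. We implement steering by re-solving a linear program, as \citet{jasin2012} do in revenue management. Our lower bound combines the extension of a competing test until it has enough evidence \citep[cf.][]{lorden1977} with averaging over change times \citep[cf.][]{pollak2009}. What is specific to our problem is that the evidence depends on the order of the readings.

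\section{Proposed Methodology}\label{sec:method}

\subsection{Problem Formulation and Background}
Independent vectors $\mathbf X_1,\mathbf X_2,\ldots\in\mathbb R^p$ have density $f_0$ up to time $\nu\ge0$ and density $f_k$ afterwards, where $k\in\{1,\ldots,K\}$ and $K\ge2$. At time $t$ we choose a \emph{layout} $C_t$ of $q$ sensors, using the past and independent randomization, and observe the corresponding subvector $\mathbf y_t$. Let $f_{C,j}$ be the marginal of $f_j$ on $C$, and let $\F_t$ be the history up to time $t$. We write $\PP^k_\nu$ for the law of the process, $\PP^k=\PP^k_0$, and $\PP_\infty$ when no change occurs. We assume:
\begin{itemize}
\item[(A1)] For each $C$, the laws $f_{C,0},\ldots,f_{C,K}$ are mutually absolutely continuous, and their log-likelihood ratios have finite second moments under each of them.
\item[(A2)] For any two distinct $i,j\in\{0,\ldots,K\}$, the laws $f_{C,i}$ and $f_{C,j}$ differ for some $C$.
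\end{itemize}
The sensors may be dependent and the modes may overlap.

A procedure consists of a sampling policy, an alarm time $T$ and a decision $\hat k$. We use the criteria listed by \citet{zhao2022}, including their conditioning on $T\ge\nu$. For $\gamma\ge1$ and $0<\beta\le1/e$, the class $\mathcal D(\gamma,\beta)$ contains the procedures with
\[
\E_\infty T\ge\gamma,\qquad \max_k\sup_{\nu\ge0}\PP^k_\nu(T<\infty,\ \hat k\ne k\mid T\ge\nu)\le\beta .
\]
The delay under mode $k$ \citep{pollak1985} and its optimal value are
\[
J_k=\sup_{\nu\ge0}\E^k_\nu(T-\nu\mid T\ge\nu),\qquad J_k^*=\inf_{\mathcal D(\gamma,\beta)}J_k .
\]
The suprema are over $\nu$ with $\PP_\infty(T\ge\nu)>0$. Put
\[
h=\log\gamma,\qquad b=\log(1/\beta),\qquad L=\max\{h,b\}.
\]
The letter $c$ denotes a positive constant that may change from line to line. All constants, including those in $O(\cdot)$, depend only on the model and, where it appears, on a ratio $\rho$. They do not depend on $\gamma$, $\beta$ or $\nu$. We write $|\cdot|$ for the maximum norm and $\one$ for the vector of ones, and we compare vectors coordinatewise.

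\subsection{Review of Relevant Methodology}
MTSSRP keeps one SR statistic for each mode,
\begin{equation}\label{eq:SR}
R_{l,t}=(1+R_{l,t-1})\frac{f_{C_t,l}(\mathbf y_t)}{f_{C_t,0}(\mathbf y_t)},\qquad R_{l,0}=0.
\end{equation}
It samples so as to increase the leading statistics, and reports the leader when it crosses a threshold. Assumption (A2) is needed for its isolation theorem too. Two modes with different joint laws but the same $q$-dimensional marginals have identical statistics at all times.

\subsection{Proposed Algorithm}
The algorithm runs a sequence of \emph{trials}. Each trial tries to confirm one candidate mode and is abandoned early if the data disagree. Repeating a sequential test is a classical device \citep{lorden1971,xu2021}.

\subsubsection{Recursive Monitoring Statistics Update}
Fix a candidate $k$ and count time from the start of the trial. Vectors are indexed by $j\in\{0,\ldots,K\}\setminus\{k\}$, and $l$ denotes a nonzero index of this kind. Define
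\[
\ell_{t,j}=\log\frac{f_{C_t,k}(\mathbf y_t)}{f_{C_t,j}(\mathbf y_t)},\qquad Z(t)=\sum_{i\le t}\ell_i,\qquad H_l(s,t)=Z_0(s)+Z_l(t)-Z_l(s).
\]
Thus $H_l(s,t)$ compares mode $k$ with a change to mode $l$ at time $s$. The \emph{evidence} for $k$ is the vector $G(t)$ given by
\begin{equation}\label{eq:G}
G_0(t)=Z_0(t),\qquad G_l(t)=-\log\sum_{s=0}^te^{-H_l(s,t)}=Z_0(t)-\log(1+R_{l,t}).
\end{equation}
By \eqref{eq:SR}, it is updated in $O(K)$ operations from the likelihood ratios. The target for the evidence is the vector $u$ with $u_0=L$ and $u_l=b$.

\subsubsection{Planning for Adaptive Sampling}
A \emph{rule} is a randomized adaptive choice of layouts together with a stopping time $\tau\ge0$. It \emph{certifies} a vector $x$ if $\PP^k(\tau<\infty,\ G(\tau)\ge x)=1$. Define
\[
V_k=\inf\{\E^k\tau:\ \text{the rule certifies }u\}.
\]
This is a first-passage problem in which the mode is known and there is no change point.

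Let $a_0=\log(2K+2)$ and $Y_s=1+\sum_{i\le s}(1+|\ell_i|)$. For a constant $\kappa\in(0,1)$, let $m=\lceil4\log L/\log(1/\kappa)\rceil$. A \emph{plan with gap $g$} is a rule that certifies $u+a_0\one$ and has two properties.
\begin{itemize}
\item[(P1)] At each of its first $m$ steps, the conditional law $w$ of the layout given the past satisfies $\sum_Cw_C\int\sqrt{f_{C,k}f_{C,j}}\le\kappa$ for all $j\ne k$.
\item[(P2)] For $0\le s\le m$, we have $\E^k[\tau\mid\F_s]\le V_k+g+cY_s$ on $\{\tau\ge s\}$.
\end{itemize}
The first property provides exploration. The second says that the plan remains efficient after a misleading start.

\subsubsection{Detection Decision and Failure Mode Isolation}
Choose a plan for each mode, with a common $\kappa$. Put $M=\lceil L^2\rceil$, and fix $a>0$ such that $Ke^{(1-a)/2}\sum_{t\ge1}(t+1)\kappa^t\le1/4$.
\begin{enumerate}
\item \textbf{Start a trial.} Draw $k$ uniformly from $\{1,\ldots,K\}$ and reset the statistics.
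\item \textbf{Sample.} Follow the plan of mode $k$ and update $G$.
\item \textbf{Detect and isolate.} If the plan stops, raise the alarm and report $\hat k=k$.
\item \textbf{Abandon.} Otherwise, return to step 1 if $t\le m$ and $\min_jG_j(t)<-a$, or if $t=M$. In all other cases, return to step 2.
\end{enumerate}
This description applies when $L$ exceeds a constant $L_0$. For smaller $L$ we use the algorithm designed for $h=b=L_0$, which meets stronger constraints with bounded delay. All statements about plans are understood for $L\ge L_0$.

\subsubsection{Optimization for Planning}
Let $d_{C,j}=KL(f_{C,k}\|f_{C,j})$. For a law $w$ on layouts, put $d_w=\sum_Cw_Cd_C$. Consider the linear program and its dual,
\begin{equation}\label{eq:LP}
\Phi(x)=\min\Big\{\sum_Cn_C:\ n\ge0,\ \sum_Cn_Cd_C\ge x\Big\}=\max_{\lambda\in\mathcal P}\lambda\cdot x,
\end{equation}
where $\mathcal P=\{\lambda\ge0:\lambda\cdot d_C\le1\text{ for all }C\}$. Write $\Phi_k=\Phi(u)$. By (A2), $\mathcal P$ is bounded and $L/c\le\Phi_k\le cL$.

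For $\rho\in(0,1]$, let $\mathcal P_\rho$ be the set of dual solutions at $x=(1,\rho,\ldots,\rho)$. Let $\mathcal W$ be the subspace of vectors $y$ for which $\lambda\cdot y$ is constant over $\lambda\in\mathcal P_\rho$. Call a layout \emph{efficient} if $\lambda\cdot d_C=1$ for all $\lambda\in\mathcal P_\rho$. Mode $k$ is \emph{regular at $\rho$} if
\begin{itemize}
\item[(R1)] $\ell_t\in\mathcal W$ almost surely whenever $C_t$ is efficient, and
\item[(R2)] some $y\in\mathcal W$ has $y_0>y_l$ for all $l$.
\end{itemize}
Both conditions hold whenever the dual solution is unique, since $\mathcal W$ is then the whole space.

\begin{prop}\label{prop:value}
We have $\Phi_k\le V_k\le\Phi_k+c\sqrt b$. If $b=\rho L$ and $k$ is regular at $\rho$, then $V_k=\Phi_k+O(1)$.
\end{prop}

\begin{prop}\label{prop:plans}
Fix $\rho\in(0,1]$. Mode $k$ has a plan with gap $O(g_k)$, where
\begin{itemize}
\item[(a)] $g_k=1+\log L$ in all cases;
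\item[(b)] $g_k=\sqrt{1+\log L}$ if $b\ge\rho L$;
\item[(c)] $g_k=1$ if $b=\rho L$ and $k$ is regular at $\rho$;
\item[(d)] $g_k=1$, for all $\gamma$ and $\beta$, if $d_{C,j}>0$ for every layout $C$ and every $j\ne k$.
\end{itemize}
\end{prop}

Case (d) includes complete observation. Cases (b) and (d) allow any degeneracy of the linear program. When $\rho=1$, the plan in (c) leans toward detection in its first half and toward isolation in its second half, as the motivating example suggests.

\subsection{Properties of the Proposed Algorithm}

\begin{theorem}[Average Run Length and False Isolation]\label{thm:alg}
Suppose the plan of each mode $k$ has a gap $g_k\in[0,cL]$. Then the algorithm belongs to $\mathcal D(\gamma,\beta)$, and $J_k\le V_k+c(1+g_k)$ for every $k$.
\end{theorem}

The next theorem shows that $V_k$ is the correct benchmark for all procedures.

\begin{theorem}[Optimal Delay]\label{thm:opt}
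Under (A1) and (A2), for every mode $k$,
\[
J_k^*=V_k+O(1)\qquad\text{uniformly in }\gamma\ge1\text{ and }0<\beta\le1/e .
\]
Hence $\Phi_k-c\le J_k^*\le\Phi_k+c\sqrt b$. If $b=\rho L$ and $k$ is regular at $\rho$, then $J_k^*=\Phi_k+O(1)$.
\end{theorem}

The procedure attaining $J_k^*$ in Theorem \ref{thm:opt} is tuned to mode $k$. Combining Proposition \ref{prop:plans} with Theorems \ref{thm:alg} and \ref{thm:opt} gives the following result for a single procedure.

\begin{theorem}[Failure Mode Isolation]\label{thm:all}
Under (A1) and (A2), the algorithm with the plans of Proposition \ref{prop:plans} belongs to $\mathcal D(\gamma,\beta)$ and satisfies
\[
J_k\le J_k^*+c\,g_k\qquad\text{for all }k=1,\ldots,K,
\]
where $g_k$ is given by any of the cases (a)--(d) that applies to mode $k$.
\end{theorem}

In particular, $J_k\sim J_k^*\sim\Phi_k$ as $L\to\infty$, with no relation required between $\gamma$ and $\beta$. For $\beta\le1/\gamma$, the false isolation probability thus decays exponentially in the delay, uniformly in the change time, with the best possible exponent $1/\Phi(\one)$.

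The first-order statement also holds for the more pessimistic delay of \citet{lorden1971}, $\bar J_k=\sup_\nu\operatorname*{ess\,sup}\E^k_\nu[(T-\nu)^+\mid\F_\nu]$. This adds uniform false isolation control to the first-order theory of \citet{vfm2023}.

\begin{theorem}[Worst-Case History]\label{thm:lorden}
Under (A1) and (A2), there is a procedure in $\mathcal D(\gamma,\beta)$ such that $\bar J_k\sim\inf_{\mathcal D(\gamma,\beta)}\bar J_k\sim\Phi_k$ for every $k$ as $L\to\infty$.
\end{theorem}

\subsection{Choice of Parameters}
The plan in (c) and the procedure in Theorem \ref{thm:lorden} require only solutions of \eqref{eq:LP}. The plans in (a), (b) and (d) call a rule whose mean is within a constant of $V_k$, which is a dynamic programming task. In (a) this rule may be replaced by the explicit one in Appendix \ref{app:value}. The result is an explicit algorithm with $J_k\le\Phi_k+c(\sqrt b+\log L)$ for every model.

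For independent sensors, \eqref{eq:LP} needs only $p+1$ variables. Let $d^{(i)}$ be the divergence vector of sensor $i$. We minimize $n$ subject to $\sum_in_id^{(i)}\ge x$, $0\le n_i\le n$ and $\sum_in_i=qn$. This is equivalent to \eqref{eq:LP}, because the indicator vectors of layouts have convex hull $\{z\in[0,1]^p:\sum_iz_i=q\}$.

\section{Case Study}\label{sec:case}
The results of this section are analytical. We take $f_0=N(0,I_p)$ and $f_k=N(\boldsymbol\mu_k,I_p)$.

\subsection{Non-overlapping Failure Modes}
In the first simulation scenario of \citet{zhao2022}, each mode shifts its own block of sensors.

\begin{corollary}\label{cor:blocks}
Suppose mode $k$ shifts each sensor of a block $B_k$ by $\mu\ne0$, where the blocks are disjoint and have at least $q$ sensors each. Then, uniformly in $\gamma$ and $\beta$,
\[
J_k^*=\frac{\max\{h,\ b+\log b\}}{q\mu^2/2}+O(1).
\]
One explicit procedure attains this value for all $k$.
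\end{corollary}

The term $\log b$ arises because the SR statistic of an unobserved mode grows linearly in time.

\subsection{Overlapping Failure Modes}
For the motivating example, take $p=2$, $q=1$, $\boldsymbol\mu_1=(1,0)$ and $\boldsymbol\mu_2=(1,2)$. If $b=\rho h$ with $\rho\in(0,1)$, both dual solutions are unique. One explicit procedure then attains both $J_1^*=2h+b/2+O(1)$ and $J_2^*=h/2+O(1)$ up to a constant. This becomes impossible when $\beta$ is fixed.

\begin{prop}\label{prop:sharp}
(i) In this example, with $b=1$ and $L$ large, every procedure in $\mathcal D(\gamma,\beta)$ has $\max_k(J_k-J_k^*)\ge(\log L)/c$.

(ii) Let $p=q=2$, $\boldsymbol\mu_1=(2,0)$, $\boldsymbol\mu_2=(2,1)$ and $\boldsymbol\mu_3=(2,-1)$. For large $h=b$, we have $J_1^*\ge\Phi_1+\sqrt b/c$.
\end{prop}

So neither the $\log L$ in Theorem \ref{thm:all} nor the $\sqrt b$ in Theorem \ref{thm:opt} can be reduced in general. Part (i) adapts the argument of \citet{lai1985}. Part (ii) is the effect of tied alternatives, known in sequential testing from \citet{dragalin2000}.

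\section{Conclusion}\label{sec:end}
Up to an additive constant, the optimal delay of detection and isolation under sampling control is the value of a first-passage problem for the mode-level SR statistics. One procedure comes close to this value under all modes and controls false isolation at every change time. We do not know whether the order $\sqrt{\log L}$ in case (b) is sharp. We have also not optimized the dependence of the constants on $p$, $q$ and $K$, so the results make no claim about performance at small thresholds.

\appendix

\section{Preliminary Lemmas}
Unless stated otherwise, $k$ is fixed, $\PP=\PP^k$, $V=V_k$ and $L$ is large. We use two standard facts.
\begin{itemize}
\item Since $e^{-Z_j}$ is a positive martingale, Ville's inequality shows that, after any stopping time, $Z_j$ ever falls $x$ below its value at that time with conditional probability at most $e^{-x}$.
\item A random walk with drift $\mu>0$ and finite variance reaches a level $x\ge0$ in mean time at most $x/\mu+O(1)$, uniformly in $x$ \citep{lorden1970}.
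\end{itemize}
Note also that $|G(s)|\le Y_s$.

When the layouts are i.i.d.\ with law $w$, put $N(t)=Z(t)-td_w$ and $N^*(t)=\max_{i\le t}|N(i)|$. Doob's inequality gives $\E N^*(t)^2\le ct$, and \eqref{eq:G} gives, for every $j$,
\begin{equation}\label{eq:iid}
G_j(t)\ge t\min\{d_{w,0},d_{w,j}\}-3N^*(t)-\log(1+t).
\end{equation}

\begin{lemma}\label{lem:dyadic}
For each $\delta>0$, $\sum_{i\ge0}\sup_w\E(N^*(2^i)-\delta2^i)^+<\infty$. Consequently, $\sup_w\E\sup_t(N^*(t)-\delta t)<\infty$ for each $\delta>0$.
\end{lemma}
\begin{proof}
Let $n=2^i$. Split each increment according to whether $|\ell|\le n$, and center both parts. Bound the large parts in $L^1$. For the small parts use $(x-\delta n)^+\le x^4/(\delta n)^3$ and Doob's $L^4$ inequality. This gives
\[
\E(N^*(n)-\delta n)^+\le2n\E[|\ell|;|\ell|>n]+c\delta^{-3}\big(n^{-1}+n^{-2}\E[|\ell|^4;|\ell|\le n]\big).
\]
Bound each expectation on the right by its sum over the finitely many layouts. The series converges because $\sum_{n<x}nx\le cx^2$ and $\sum_{n\ge x}x^4/n^2\le cx^2$ along powers of two. The second claim follows from the first with $\delta/2$ in place of $\delta$.
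\end{proof}

For a segment $A$ of consecutive observations, let $G(A)$ be the evidence computed from $A$ alone. The \emph{shortfall} of a rule from a vector $x$ is $\max_j(x_j-G_j(\tau))^+$.

\begin{lemma}\label{lem:repair}
For consecutive segments $A$ and $B$,
\begin{equation}\label{eq:concat}
G(A)+G(B)\le G(AB)\le G_0(A)\one+G(B).
\end{equation}
For $y\ge0$, sampling uniformly until $G\ge y\one$ takes mean time at most $c_1(1+y)$, where $c_1$ is a constant. Hence a rule with shortfall $y$ from $x$ can be extended to certify $x$ in additional conditional mean time at most $c_1(1+y)$.
\end{lemma}
We call this extension a \emph{repair}.
\begin{proof}
The coordinate $G_0$ is additive. Let $\Lambda_l(B)$ be the likelihood ratio of $f_l$ to $f_0$ on $B$. Then $1+R_l(AB)=R_l(A)\Lambda_l(B)+1+R_l(B)$ and $\Lambda_l(B)\le1+R_l(B)$. So $1+R_l(AB)$ lies between $1+R_l(B)$ and $(1+R_l(A))(1+R_l(B))$, which proves \eqref{eq:concat}.

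For uniform $w$, (A2) gives $d=\min_jd_{w,j}>0$. By \eqref{eq:iid},
\[
G_j(t)\ge dt/2-c-3\sup_i\big(N^*(i)-di/12\big).
\]
The supremum has finite mean by Lemma \ref{lem:dyadic}, which gives the time bound. The last claim follows from \eqref{eq:concat}.
\end{proof}

The next lemma says that time spent before $Z_0$ has grown is wasted.

\begin{lemma}\label{lem:waste}
Let a rule certify $u$ with $\E\tau<\infty$. For every stopping time $\sigma\le\tau$,
\begin{equation}\label{eq:remain}
\E[\tau-\sigma\mid\F_\sigma]\ge V-c(1+Z_0(\sigma)^+).
\end{equation}
Let $\sigma_n=\tau\wedge\inf\{t:Z_0(t)\ge n\}$. For $n,s\ge0$, on $\{\tau\ge s\}$,
\begin{equation}\label{eq:passage}
\E[\sigma_n\mid\F_s]\le c\big\{(\E[\tau\mid\F_s]-V)^++Y_s+n\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Given $\F_\sigma$, the remaining observations are generated by a rule that certifies $u-Z_0(\sigma)\one$, by the upper bound in \eqref{eq:concat}. Repairing it to certify $u$ proves \eqref{eq:remain}.

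Now take $\sigma=\sigma_n\vee s$ and put $x=\E[\sigma\mid\F_s]$. We have
\[
Z_0(\sigma)^+\le Y_s+n+\Big(\sum_{s<i\le\sigma}|\ell_i|^2\Big)^{1/2}.
\]
So \eqref{eq:remain} gives $x\le\E[\tau\mid\F_s]-V+c(Y_s+n+\sqrt x)$, which implies \eqref{eq:passage}.
\end{proof}

\section{Proof of Proposition \ref{prop:value}}\label{app:value}
\paragraph{Lower bound.} We have $G\le Z$. By Wald's identity, the expected layout counts of a rule that certifies $u$ in finite mean time are feasible in \eqref{eq:LP}. Hence $V\ge\Phi_k$.

\paragraph{General upper bound.} Let $n$ solve \eqref{eq:LP} at $u$, let $d$ be the smallest positive $d_{C,j}$, and put $n'_C=\min\{n_C,b/d\}$. Then $n'=\sum_Cn'_C\le cb$ and $\sum_Cn'_Cd_C\ge b\one$. Let $x_0=\sum_Cn'_Cd_{C,0}$, and let $C^*$ maximize $d_{C,0}$. Feasibility of $n$ gives
\[
\Phi_k\ge n'+(L-x_0)^+/d_{C^*,0}.
\]

First draw $\lceil n'\rceil$ i.i.d.\ layouts with probabilities $n'_C/n'$. By \eqref{eq:iid}, the mean shortfall from $(x_0,b,\ldots,b)$ is at most $c\sqrt b$. Then start a second segment, and use $C^*$ until its own $Z_0$ reaches $(L-x_0)^+$. This takes mean time at most $(L-x_0)^+/d_{C^*,0}+c$. For this segment,
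\[
\E e^{-G_l/2}\le\sum_{s\ge0}\E\Big[e^{-Z_0(s)/2}\sup_{t\ge s}e^{(Z_l(s)-Z_l(t))/2}\Big]\le2\sum_{s\ge0}\Big(\int\sqrt{f_{C^*,k}f_{C^*,0}}\Big)^s\le c .
\]
By \eqref{eq:concat}, the two segments together have mean shortfall at most $c\sqrt b$ from $u$. A repair gives $V\le\Phi_k+c\sqrt b$.

\paragraph{Regular case: a reference path.} The vector $v=u/\Phi_k\in\mathcal W$ depends only on the model and $\rho$. Fix $\lambda\in\mathcal P_\rho$. Since $\mathcal P$ is a polytope, there is $\varepsilon>0$ such that every $x\in\mathcal W$ with $|x-v|\le\varepsilon$ has positive coordinates, satisfies $1/2\le\lambda\cdot x\le2$, and has every point of $\mathcal P_\rho$ as a dual solution.

For a positive multiple $x$ of such a vector, let $w(x)$ be a normalized solution of \eqref{eq:LP}. Then $\Phi(x)=\lambda\cdot x$ and $d_{w(x)}\ge x/\Phi(x)$. By complementary slackness, $w(x)$ charges only efficient layouts. By (R1), its increments and their mean lie in $\mathcal W$.

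If $\rho<1$, put $v^\pm=v$. If $\rho=1$, take $y$ from (R2) and put $v^\pm=v\pm\varepsilon'(y-(\lambda\cdot y)v)$, with $\varepsilon'>0$ so small that $|v^\pm-v|\le\varepsilon/2$. In both cases $v^\pm\in\mathcal W$ and $\lambda\cdot v^\pm=1$. Let $z(r)$, $0\le r\le\Phi_k$, run from $0$ to $u$ with velocity $v^+$ on the first half and $v^-$ on the second. For some constant $\alpha>0$ and all $l$,
\begin{equation}\label{eq:tilt}
z_0(r)-z_l(r)\ge\alpha\langle r\rangle,\qquad\text{where }\langle r\rangle=\min\{r,\Phi_k-r\}.
\end{equation}

\paragraph{Regular case: the rule.} Let $0=r_0<r_1<\cdots<r_I=\Phi_k$ consist of the two endpoints, the points $m,2m,4m,\ldots$ not exceeding $\Phi_k/4$, and the points $\Phi_k(1-2^{-j})$ with $j\ge1$ and $2^{-j}\Phi_k\ge1$. The gaps $n_i=r_i-r_{i-1}$ have the following properties:
\begin{itemize}
\item $n_i\ge1$, $n_{i-1}\le2n_i$ and $n_I<2$;
\item each interval $[2^j,2^{j+1})$ contains $n_i$ for a bounded number of indices $i$;
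\item $\langle r\rangle\ge n_i/3$ on $[r_{i-1},r_i]$ for $1<i<I$.
\end{itemize}

Put $\delta=\min\{\varepsilon/4,\alpha/36\}$ and $\xi_0=0$. Stage $i$ has the target $x_i=z(r_i)-z(r_{i-1})-\xi_{i-1}$ and draws $T_i=\lceil\Phi(x_i)\rceil$ i.i.d.\ layouts from $w(x_i)$. With $N_i$ the centered sum within the stage, define
\[
\zeta_i(t)=N_i(t)+t\,x_i/\Phi(x_i)-t\,x_i/T_i,\qquad0\le t\le T_i.
\]
Let $\xi_i$ be $\zeta_i(T_i)$, scaled down to norm $\delta n_i$ if it is longer. By induction, $x_i,\xi_i\in\mathcal W$ and $|x_i/n_i-v|\le\varepsilon$. So the stages are well defined, $T_1=m$, $T_i\le3n_i$ and $|\zeta_i-N_i|\le c$. At time $\tau_1=\sum_iT_i$, repair to $u+a_0\one$.

\paragraph{Regular case: analysis.} Put $\Delta=\sum_i\Delta_i$, where
\[
\Delta_1=\max_{0\le t\le m}(|\zeta_1(t)|-\delta t),\qquad \Delta_i=\Big(\max_t|\zeta_i(t)|-\delta n_i\Big)^+\quad(i\ge2).
\]
For $i\ge2$ we have $\Delta_i\le(N_i^*(T_i)-\delta n_i/2)^++(c-\delta n_i/2)^+$. Apply Lemma \ref{lem:dyadic} conditionally at the start of each stage $i\ge2$, and from time $s$ in stage 1. This gives $\E[\Delta\mid\F_s]\le cY_s$ for $s\le m$.

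Let $\tilde Z$ have increments $\ell-d_{w(x_i)}+x_i/\Phi(x_i)$ in stage $i$. These increments are at most $\ell$, and $\lambda\cdot\tilde Z(t)-t$ is a martingale. Assign to step $t$ of stage $i$ the reference time $r=r_{i-1}+n_it/T_i$. At that step,
\[
\tilde Z-z(r)=\zeta_i(t)+(1-t/T_i)\xi_{i-1}+\sum_{j<i}\big(\zeta_j(T_j)-\xi_j\big).
\]
For $i\ge2$ its norm is at most $3\delta n_i+\Delta$, and for $i=1$ it is at most $\delta r+\Delta$. Hence, at every step,
\begin{equation}\label{eq:track}
|\tilde Z-z(r)|\le9\delta\langle r\rangle+\Delta+c .
\end{equation}
For an overall time $t\le\tau_1$ with reference time $r$, \eqref{eq:tilt} and \eqref{eq:track} give
\[
H_l(t,\tau_1)\ge\tilde Z_l(\tau_1)+\tilde Z_0(t)-\tilde Z_l(t)\ge b+\alpha\langle r\rangle/2-3\Delta-c .
\]
Consecutive reference times are at least $1/3$ apart, so the sum of $e^{-\alpha\langle r\rangle/2}$ over them is bounded. Also $Z_0(\tau_1)\ge L-\Delta-c$. Thus the shortfall at $\tau_1$ is at most $3\Delta+c$.

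Optional stopping and \eqref{eq:track} give, for $s\le m$,
\[
\E[\tau_1\mid\F_s]=\E[\lambda\cdot\tilde Z(\tau_1)\mid\F_s]-\lambda\cdot\tilde Z(s)+s\le\Phi_k+cY_s.
\]
Adding the repair, we obtain
\begin{equation}\label{eq:regular}
\E[\tau\mid\F_s]\le\Phi_k+cY_s,\qquad s\le m.
\end{equation}
The case $s=0$ proves $V\le\Phi_k+c$. \qed

\section{Proof of Proposition \ref{prop:plans}}\label{app:plans}
\paragraph{Case (a).} Draw $m$ uniform layouts, so that (P1) holds by (A2). Then run afresh a rule that certifies $u$ in mean time at most $V+1$, and repair. The shortfall is at most $a_0+Y_m$, and $\E[Y_m\mid\F_s]\le Y_s+cm$. So the gap is $O(m)$.

\paragraph{Case (b).} Let $w$ be a normalized solution of \eqref{eq:LP} at $u$, and draw the first $m$ layouts i.i.d.\ from $w$. Since $d_{w,j}\ge b/\Phi_k\ge1/c$, the law $w$ gives mass at least $1/c$ to layouts that separate $k$ from $j$. So (P1) holds. Put $\delta=m/\Phi_k$. By \eqref{eq:iid}, the shortfall of this segment from $\delta u$ has mean at most $c(Y_s+\sqrt m)$ given $\F_s$.

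We recover the $m$ steps by thinning. Run afresh a rule that certifies $u$ at a time $\tau'$ with $\E\tau'\le V+1$. At step $i$ draw an independent Bernoulli variable $e_i$ with mean $\delta$. If $e_i=1$, give the rule an observation simulated from $f_{C_i,k}$, and take no real observation. The mean number of real observations is $(1-\delta)\E\tau'$.

Let $Z'$, $H'$ and $\ell'$ refer to the complete run, including the simulated steps. The real log-likelihood ratios up to step $t$ sum to
\[
(1-\delta)Z'(t)+\sum_{i\le t}(\delta-e_i)\ell'_i .
\]
The second term is a martingale. Its maximal norm $D$ up to $\tau'$ satisfies $\E D^2\le c\delta\E\tau'\le cm$. Distinct split points of the real segment correspond to distinct split points of the complete run. By H\"older's inequality, the evidence of the real segment satisfies
\[
e^{-G_l}\le e^{3D}\sum_{t=0}^{\tau'}e^{-(1-\delta)H'_l(t,\tau')}\le e^{3D}(1+\tau')^\delta e^{-(1-\delta)b}.
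\]
Also $G_0\ge(1-\delta)L-D$. Its mean shortfall from $(1-\delta)u$ is therefore at most $c\sqrt m+\delta\log(cL)\le c\sqrt m$.

Concatenate the two segments and repair. Since $m=\delta\Phi_k\le\delta V$,
\[
\E[\tau\mid\F_s]\le m+(1-\delta)(V+1)+c(Y_s+\sqrt m)\le V+c(Y_s+\sqrt m).
\]

\paragraph{Case (c).} Use the rule of Appendix \ref{app:value}. Its first $m$ layouts are i.i.d.\ with $d_w\ge v^+$, a fixed positive vector, which gives (P1). Property (P2) follows from \eqref{eq:regular}.

\paragraph{Case (d).} Here (P1) holds for every rule. We construct, in any model, a rule that certifies $u+a_0\one$ and satisfies
\begin{equation}\label{eq:robust}
\E[\tau\mid\F_s]\le V+cY_s\quad\text{on }\{\tau\ge s\},\text{ for all }s\ge0.
\end{equation}
Take a rule that certifies $u+a_0\one$ in mean time $W\le V+c$, and run successive copies of it. After each step, discard the current copy and start a new one if its conditional mean remaining time exceeds $W+c_1(1+|G(A)|)$, where $A$ is the segment it has observed. When a copy stops, run one repair segment with target $|G(A)|\one$ for each discarded segment $A$. By \eqref{eq:concat}, the total evidence is at least $u+a_0\one$.

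Let $\Psi_t$ be the conditional mean remaining time of the current copy, plus $c_1(1+|G(A)|)$ for each discarded $A$. A step lowers $\Psi$ by one in conditional mean, and a discard lowers it further. So $\Psi_t+t$ is a nonnegative supermartingale until a copy stops. At that time $\Psi$ bounds the mean repair time. Before the repairs, therefore,
\[
\E[\tau\mid\F_s]\le s+\Psi_s\le W+cY_s.
\]
During the repairs, the remaining mean time is at most $cY_s$ by Lemma \ref{lem:repair}. This proves \eqref{eq:robust}. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
Let $\eta\le M$ be the length of a trial. For a single trial, $\PP_s^l$ means that its first $s$ observations come from $f_0$ and the rest from $f_l$. Let $\tau$ be the time the plan would take if never abandoned. Let $\mathcal A$ be the event that the trial is abandoned because some $G_j<-a$.

\paragraph{Step 1: abandonment.} Suppose the candidate is $k$. For $t\le m$, the event $\eta>t$ forces $H_l(s\wedge t,t)\ge-a$. This sum is the log-likelihood ratio of $\PP^k$ to $\PP^l_s$. Apply Markov's inequality to $e^{H_l/2}$ and use (P1). For all $t$, all $l\ne k$ and all $s\le\infty$, we obtain
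\begin{equation}\label{eq:short}
\PP^l_s(\eta>t)\le e^{a/2}\kappa^{t\wedge m}.
\end{equation}
Next, \eqref{eq:concat} bounds $G(t)$ below by the evidence of the segment $(s,t]$ minus $Y_s\one$. For that segment, $e^{-G_l/2}$ is at most the sum of the $t-s+1$ terms $e^{-H_l/2}$. So (P1) gives, for $s<t\le m$,
\begin{equation}\label{eq:abandon}
\PP^k(\mathcal A,\ \eta=t\mid\F_s)\le K(t-s+1)e^{(Y_s-a)/2}\kappa^{t-s}.
\end{equation}
In particular $\PP^k(\mathcal A)\le1/4$. Also $\PP^k(\tau>M)\le cL/M\le1/4$. A post-change trial with the correct candidate thus raises an alarm with probability at least $1/2$.

\paragraph{Step 2: error control.} This step uses only the last conclusion, the bound $1\le\eta\le M$, and the fact that $G\ge u+a_0\one$ at an alarm. For candidate $k$, a change of measure gives
\begin{align}
\PP_\infty(\text{alarm})&=\E^k[e^{-G_0(\eta)};\text{alarm}]\le e^{-L},\label{eq:fa}\\
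\sum_{s\ge0}\PP^l_s(\text{alarm},\ \eta\ge s)&=\E^k[e^{-G_l(\eta)};\text{alarm}]\le\beta e^{-a_0}.\label{eq:fi}
\end{align}
By \eqref{eq:fa}, the mean number of trials under $\PP_\infty$ is at least $e^L$. Hence $\E_\infty T\ge\gamma$.

For $\nu\ge1$ and $1\le s\le M\wedge\nu$, put
\[
\omega_s=\PP_\infty(\text{a trial begins with observation }\nu-s+1)\big/\PP_\infty(T\ge\nu).
\]
Given such a beginning, $T\ge\nu$ unless one of the next $M$ trials raises an alarm. That has probability at most $Me^{-L}\le1/2$, so $\omega_s\le2$. For $\nu=0$ we use the single weight $\omega_0=1$.

Given $T\ge\nu$, under mode $l$, the trial containing observation $\nu$ has law $\sum_s\omega_s\PP^l_s(\,\cdot\,;\eta\ge s)$, with a uniform candidate. For $\nu=0$ this refers to the first trial. By \eqref{eq:fi}, it reports a wrong mode with probability at most $2\beta e^{-a_0}$.

The later trials are i.i.d. Each reports $l$ with probability at least $1/(2K)$, and a wrong mode with probability at most $\beta e^{-a_0}$. The total false isolation probability is thus at most $(2+2K)\beta e^{-a_0}=\beta$.

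\paragraph{Step 3: the excess time of a trial.} Let the true mode be $k$. For a given candidate define
\[
e_s=\E_s^k\big[\eta-s-V\ind\{\text{alarm}\};\ \eta\ge s\big].
\]
We claim that
\begin{equation}\label{eq:excess}
\sum_{s=0}^Me_s^+\le c(1+g_k).
\end{equation}
For a wrong candidate, \eqref{eq:short} bounds the sum by $c+cM^2\kappa^m\le c$. For candidate $k$, it bounds the terms with $s>m$ by $cM^2\kappa^m$ in total, since $\{\eta\ge s\}$ depends only on pre-change data.

For candidate $k$ and $s\le m$, use the pathwise inequality
\[
\eta-V\ind\{\text{alarm}\}\le\tau-V+\big(V-(\tau-\eta)\big)\ind_{\mathcal A}+V\ind\{\tau>M\}.
\]
The laws $\PP_s^k$ and $\PP^k$ are equivalent on $\F_s$ and agree given $\F_s$. Apply (P2) to $\tau-V$ and \eqref{eq:remain} to the term on $\mathcal A$. For the last term use Markov's inequality, (P2) and $V\le cL$. On $\{\eta\ge s\}$ we get
\begin{equation}\label{eq:cond}
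\E^k[\eta-V\ind\{\text{alarm}\}\mid\F_s]\le g_k+cY_s+c\,\E^k[Z_0(\eta)^+;\mathcal A\mid\F_s].
\end{equation}
By the Cauchy--Schwarz inequality, the last expectation is at most
\[
Y_s+c\sum_{i>s}\PP^k(\mathcal A,\ \eta\ge i\mid\F_s)^{1/2}\le cY_s .
\]
Here we bounded the first $cY_s$ terms by one and the others by \eqref{eq:abandon}. A second use of Cauchy--Schwarz, with (A1), gives
\begin{equation}\label{eq:es}
e_s\le c(1+g_k)(1+s)\,\PP_\infty(\eta\ge s)^{1/2}.
\end{equation}
Together with \eqref{eq:short}, this proves \eqref{eq:excess}.

\paragraph{Step 4: delay.} Let $\bar e_s$ be the average of $e_s$ over the candidates. Let $\pi\ge1/(2K)$ be the alarm probability of a trial under $\PP^k$. Wald's identity gives
\[
\E^kT=V+\bar e_0/\pi\le V+c(1+g_k).
\]
For a general $\nu$, the algorithm finishes the current trial and starts afresh if there is no alarm. Hence
\[
\E^k_\nu(T-\nu\mid T\ge\nu)\le V+\sum_s\omega_s\bar e_s+(\E^kT-V)^+\le V+c(1+g_k).\tag*{\qed}
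\]

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\paragraph{Lower bound: averaging over the change time.} Take a procedure in $\mathcal D(\gamma,\beta)$ with $J_k<\infty$. Choose $\theta<1$ so close to one that
\[
\Gamma=\sum_{s\ge0}\theta^s\PP_\infty(T\ge s)\ge\gamma,\qquad J_k\log(1/\theta)\le1.
\]
Define a joint law of the change time and the data by
\[
Q(\nu=s,\ \cdot\,)=\theta^s\,\PP^k_s(\,\cdot\,;T\ge s)/\Gamma.
\]
Then $\E_Q(T-\nu)\le J_k$ and $Q(\hat k\ne k)\le\beta$. Under $Q$, the segment $(\nu,T]$ is generated by a rule that uses $\nu$ and $\F_\nu$ as randomization. Let $Z$ refer to this segment, and let $G$ be its final evidence. We show that its shortfall $y$ from $(h,b,\ldots,b)$ is small.

Let $\Lambda_i(s,T)$ be the likelihood ratio of $f_i$ to $f_0$ on $(s,T]$, and put $B_i=\sum_{s=0}^T\theta^s\Lambda_i(s,T)$. Under $Q$, the stopped data have density $B_k/\Gamma$ with respect to $\PP_\infty$ on $\{T<\infty\}$. Therefore
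\[
\E_Q\frac{\theta^T}{B_k}\le\frac1\gamma,\qquad\E_Q\frac{B_l}{B_k}\le1,
\]
and the false isolation constraint under mode $l$ gives
\[
\E_Q\Big[\frac{B_l}{B_k};\ \hat k=k\Big]=\frac1\Gamma\sum_s\theta^s\PP^l_s(s\le T<\infty,\ \hat k=k)\le\beta .
\]
Using $x^+\le e^x$ and $b\,Q(\hat k\ne k)\le1$, we obtain
\begin{equation}\label{eq:B}
\E_Q\Big(h+\log\frac{\theta^T}{B_k}\Big)^+\le1,\qquad\E_Q\Big(b+\log\frac{B_l}{B_k}\Big)^+\le3 .
\end{equation}

Given the stopped data, $\nu$ takes the value $s\le T$ with probability $\theta^s\Lambda_k(s,T)/B_k$. Its upper tail mass $U=\sum_{s=\nu}^T\theta^s\Lambda_k(s,T)/B_k$ therefore satisfies $Q(U\le x)\le x$, so $\E_Q\log(1/U)\le1$. Put $S=\sum_{t=0}^{T-\nu}e^{-Z_0(t)}\ge1$. Then
\[
UB_k\le\theta^\nu e^{G_0}S,\qquad B_l\ge\theta^Te^{G_0-G_l}.
\]
With $X=(T-\nu)\log(1/\theta)+\log(S/U)\ge0$, these inequalities yield
\[
-G_0\le\log(\theta^T/B_k)+X,\qquad-G_l\le\log(B_l/B_k)+X.
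\]
By \eqref{eq:B},
\begin{equation}\label{eq:y}
\E_Qy\le c+\E_Q\log S .
\end{equation}
The right side is finite, because $\log S\le\log(1+T-\nu)-\min_tZ_0(t)$.

\paragraph{Lower bound: controlling $S$.} Repair the segment to $(h,b,\ldots,b)$. Since $G_0\ge G_l$ for every segment, the extended rule certifies $u$. Its length $\tau$ has a finite excess $g=\E_Q\tau-V\ge0$. By \eqref{eq:passage} with $s=0$, we have $\E_Q\sigma_n\le c(1+g+n)$.

Let $D_n=\max_{\sigma_n\le t\le\tau}(Z_0(\sigma_n)-Z_0(t))$. Ville's inequality gives $\E_Qe^{D_n/3}\le3/2$. For $\sigma_n\le t<\sigma_{n+1}$ we have $Z_0(t)\ge n-D_n$. Hence $S\le1+\sum_{n\ge0}\sigma_{n+1}e^{D_n-n}$, and H\"older's inequality gives
\[
\E_QS^{1/4}\le1+\sum_{n\ge0}e^{-n/4}(\E_Q\sigma_{n+1})^{1/4}(\E_Qe^{D_n/3})^{3/4}\le c(1+g)^{1/4}.
\]
By Jensen's inequality and \eqref{eq:y}, $\E_Qy\le c+\log(1+g)$. The cost of the repair now gives
\[
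V+g\le J_k+c+c\log(1+g).
\]
Thus $J_k\ge V+g/2-c\ge V-c$. For later use, the same inequalities give
\begin{equation}\label{eq:byproduct}
\E_Qy\le c\big(1+(J_k-V)^+\big).
\end{equation}

\paragraph{Upper bound.} Use the plans of Proposition \ref{prop:plans}(a) for the other modes. For mode $k$ use the rule satisfying \eqref{eq:robust}. It need not satisfy (P1), so we replace the condition $\min_jG_j<-a$ for this candidate. For a large fixed integer $a_1$, abandon the trial at time $a_1n^4$, $n=1,2,\ldots$, if the rule has not stopped and $Z_0$ has not yet reached $n$. Keep the deadline $M$.

Let $\mathcal A$ now denote this kind of abandonment. It can occur at time $a_1n^4$ only if $\sigma_n>a_1n^4$, and then $Z_0(\eta)<n$. By \eqref{eq:passage}, \eqref{eq:robust} and Markov's inequality, on $\{\eta\ge s\}$,
\[
\E^k[1+Z_0(\eta)^+;\mathcal A\mid\F_s]\le\sum_{n\ge1}(1+n)\frac{c(Y_s+n)}{a_1n^4}\le\frac{cY_s}{a_1},
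\]
with $c$ independent of $a_1$. For large $a_1$ this gives $\PP^k(\mathcal A)\le1/4$, so Step 2 of Appendix \ref{app:alg} applies.

Moreover, \eqref{eq:cond} and \eqref{eq:es} now hold for all $s\le M$, with $g_k=0$. Since $e^{Z_0}$ is a $\PP_\infty$-martingale, $\PP_\infty(\eta>a_1n^4)\le e^{-n}$. So the bounds \eqref{eq:es} have a bounded sum. The estimates for wrong candidates are unchanged, and Step 4 gives $J_k\le V+c$.

The remaining claims of the theorem follow from Proposition \ref{prop:value}. \qed

\section{Proof of Theorem \ref{thm:lorden}}
The lower bound follows from $\bar J_k\ge J_k$ and Theorem \ref{thm:opt}.

For the upper bound, put $\varepsilon=L^{-1/4}$ and $n=\lceil L^{1/2}\rceil$. We again run trials with uniform candidates. For candidate $k$, draw i.i.d.\ layouts from the normalized solution of \eqref{eq:LP} at $u$, mixed with the uniform law with weight $\varepsilon$. After each block $A$ of $n$ steps, raise the alarm if the evidence of the whole trial is at least $u+a_0\one$. Otherwise abandon the trial unless $G(A)\ge\one$. By \eqref{eq:concat}, a running trial has $G\ge0$ at block boundaries and lasts at most $n\lceil L+a_0\rceil\le M$ steps.

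The coefficient in (P1) is now at most $1-\varepsilon/c$. Argue as in \eqref{eq:short} and \eqref{eq:abandon}. A post-change block fails the test $G(A)\ge\one$ for the correct candidate, or passes it for a wrong one, with probability at most $cn\exp(-L^{1/4}/c)$.

Let $t_0$ be the first multiple of $n$ above $\Phi_k/(1-\varepsilon)$. The first term in \eqref{eq:iid} at $t_0$ is at least $u_j+L^{3/4}/c$, while $\E N^*(t_0)\le c\sqrt L$. So, from any block boundary with the correct candidate, the trial raises an alarm within $t_0$ steps with probability $1-o(1)$. In particular, Step 2 of Appendix \ref{app:alg} applies, and the procedure belongs to $\mathcal D(\gamma,\beta)$.

Start from any history at or after the change. Within $1+\lceil L^{1/4}\rceil$ blocks, with probability $1-o(1)$, the procedure either raises an alarm or reaches a boundary with the correct candidate. Hence it raises an alarm within $t_1=\Phi_k+O(L^{3/4})$ steps with conditional probability $1-o(1)$, uniformly in the history. Iterating over intervals of length $t_1$ gives $\bar J_k\le t_1/(1-o(1))$. \qed

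\section{Proof of Corollary \ref{cor:blocks}}
Put $I=q\mu^2/2$. Every $d_{C,j}$ is at most $I$, so $IV\ge L$.

Consider a rule that certifies $u$ in finite mean time, and let $n=\lceil b/(2I)\rceil$. Before time $n$, the compensator of $Z_0$ is at most $b/2$. Doob's inequality therefore gives $\PP(\tau<n)\le c/b$. The average
\[
\frac1n\sum_{s=0}^{n-1}H_l(s\wedge\tau,\tau)
\]
is always at least $b$. On $\{\tau\ge n\}$ it is at least $b+\log n$, by \eqref{eq:G} and Jensen's inequality. Its mean is at most $I\,\E\tau$ by Wald's identity. Hence $IV\ge b+\log b-c$.

For the upper bound, put $x=\max\{L,b+\log L\}$. Considering $h\le2b$ and $h>2b$ separately shows that $x=\max\{h,b+\log b\}+O(1)$. Read $q$ fixed sensors of $B_k$ until $\tau_1=\inf\{t\ge m:Z_0(t)\ge x\}$, and then repair. Property (P1) holds, and $G_l(t)=Z_0(t)-\log(1+t)$. The shortfall is thus at most $a_0+(1+\tau_1)/L$.

For large $L$ we have $x\ge(I+1)m$, so
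\[
I\,\E[\tau_1\mid\F_m]\le Im+(x-Z_0(m))^++c\le x-N_0(m)+(N_0(m)-m)^++c,
\]
where $N_0(m)=Z_0(m)-Im$. It follows that $\E[\tau\mid\F_s]\le x/I+cY_s$ for $s\le m$. Therefore $V=x/I+O(1)$, and this plan has gap $O(1)$. Theorems \ref{thm:alg} and \ref{thm:opt} complete the proof. \qed

\section{Proof of Proposition \ref{prop:sharp}}
(i) By Theorem \ref{thm:opt}, $J_1^*=2L+O(1)$ and $J_2^*=L/2+O(1)$. Put $\Delta=1+\max_k(J_k-J_k^*)$. We may assume $\Delta\le\log L$.

Let $Q_1$ and $Q_2$ be the laws of Appendix \ref{app:opt} for the two modes, with a common $\theta$. Let $n_1$ and $n_2$ count the readings of the two sensors in $(\nu,T]$. Wald's identity, \eqref{eq:byproduct} and the delay bounds give
\begin{align*}
\E_{Q_1}(n_1/2)&\ge L-c\Delta,&\E_{Q_1}(n_1+n_2)&\le2L+c\Delta,\\
\E_{Q_2}(n_1/2+2n_2)&\ge L-c\Delta,&\E_{Q_2}(n_1+n_2)&\le L/2+c\Delta .
\end{align*}
So $\E_{Q_1}n_2\le c\Delta$ and $\E_{Q_2}n_1\le c\Delta$.

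Let $E=\{n_1>L/2\}$. Then $Q_2(E)\le c\log L/L$. Under $Q_1$, \eqref{eq:byproduct} shows that $G_0>L/2$ with probability $1-o(1)$. Here $G_0$ is a sum of $n_1$ steps of a walk with $N(1/2,1)$ increments. This walk reaches $L/2$ within $L/2$ steps with probability $o(1)$. Hence $Q_1(E)=1-o(1)$.

The change time and the pre-change history have the same law under $Q_1$ and $Q_2$. The data processing inequality therefore gives
\[
c\Delta\ge2\E_{Q_1}n_2=KL(Q_1\|Q_2)\ge Q_1(E)\log\frac1{Q_2(E)}-\log2\ge(1-o(1))\log L .
\]

(ii) For mode 1 we have $\Phi_1=2b$. Let $S_t$ be the sum of the first $t$ readings of the second sensor. Then $Z_2(t)=t/2-S_t$ and $Z_3(t)=t/2+S_t$. A rule that certifies $u$ must have $\tau\ge2b+2|S_\tau|$, and in particular $\tau\ge\lceil2b\rceil$. If $\E\tau<\infty$, optional stopping gives
\[
\E\tau\ge2b+2\E|S_{\lceil2b\rceil}|\ge2b+\sqrt b/c.
\]
Theorem \ref{thm:opt} completes the proof. \qed

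\end{document}
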